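\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\essran}{\textup{ess-ran}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Short Derivation of the Convergence Rate of the\\
Multiple-Try Metropolis Independent Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multiple-Try Metropolis Independent sampler (MTM-IS) chooses its next
state from $k$ independent trials. Yang and Liu located its spectrum, found its
exact convergence rate, and showed that it is no faster than $k$ steps of the
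independent Metropolis-Hastings algorithm. We give short, self-contained proofs
of all three results. In law, one step of MTM-IS draws a uniform threshold and
resamples the target on the set where the rejection probability lies below that
threshold. These resampling moves are nested orthogonal projections, so the
spectrum and the rate can be read from one formula. The comparison reduces to
a single integral.
\end{abstract}

\section{Introduction}

\subsection{Independent Metropolis-Hastings and its convergence}

Markov chain Monte Carlo methods sample a target distribution $\pi$ by running
a chain that converges to it. The speed of convergence is seldom known exactly.
One exception is the Independent Metropolis-Hastings (IMH) algorithm, which
draws all its proposals from a fixed distribution $p$. Its rate is $1-1/w^*$,
where $w^*$ is the essential supremum of the weight $w=\dd\pi/\dd p$.
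\citet{liu1996} diagonalized this chain on finite spaces, and \citet{smith1996}
computed its $n$-step transition probabilities. Its spectrum on general spaces
was studied by \citet{gasemyr2006} and \citet{atchade2007}. \citet{wang2022}
gave matching upper and lower bounds in total variation.

\subsection{Multiple tries and the existing proofs}

The Multiple-Try Metropolis method of \citet{liu2000} draws $k$ trials at each
step. \citet{yang2023} analyzed its version with independent proposals, MTM-IS.
Their main result has three parts, each with its own proof.
\begin{itemize}
\item \emph{Spectrum} (their Theorem 2). The spectrum lies in the essential
range of the rejection probability. The proof follows \citet{atchade2007}. It
locates the essential spectrum by Hilbert-Schmidt compactness and Weyl's
theorem. It then excludes other eigenvalues through a partition of the state
space, a triangular system of operator equations, and a spectral radius
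estimate for each block.
\item \emph{Rate} (their Theorem 3). The rate in total variation is
$1-H_k(w^*)$, with $H_k$ as in \eqref{eq:H} below. The proof follows
\citet{wang2022}. It combines a coupling with a lower bound that is valid for
targets without point masses.
\item \emph{Comparison} (their Theorem 4). This rate is at least
$(1-1/w^*)^k$. The proof is an induction on $k$ through a recursive inequality,
obtained by splitting and symmetrizing a difference of expectations.
\end{itemize}
\citet{bertholom2026} recently extended the second argument to a class of
samplers with diffuse targets, and \citet{pozza2024} bounded the spectral gap
of general multiproposal chains. We know of no simplified proof of the first or
the third part.

In this paper, we obtain the first two parts from one representation of the
transition kernel, and the third from one integral. No compactness,
perturbation theory, partition, coupling or induction on $k$ is needed, and no
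result of the papers above is assumed. The rate is proved for discrete and
continuous targets together.

The tools have precedents. Mixtures of nested averaging operators, and their
spectral resolutions, underlie the theory of Markov semigroups on ultrametric
spaces \citep{bendikov2012}. Writing a Metropolis acceptance probability as an
integral over level sets is a known way to prove positivity
\citep{rudolf2013}. For $k=1$, our $n$-step formula is a form of the one in
\citet{smith1996}, from which \citet{brown2026} derives a related moment
representation. Computing a negative moment by integrating a generating
function is classical \citep{chao1972}. Our contribution is to recognize MTM-IS
as a uniform mixture of nested averaging operators, and to reduce the three
proofs to these tools.

Section~\ref{sec:eigen} derives the representation and the spectrum,
Section~\ref{sec:rate} treats the rate and the comparison, and
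Section~\ref{sec:end} concludes. Theorems~\ref{thm:spec}--\ref{thm:comp} carry
the same numbers as in \citet{yang2023}.

\section{Eigen-analysis by Nested Resampling}\label{sec:eigen}

\subsection{Notation}

Let $\cX$ be a measurable space whose points are measurable. Let $\pi\ll p$ be
probability measures on $\cX$, and fix a finite version of $w=\dd\pi/\dd p$.
Essential bounds refer to $\pi$, and $w^*=\esssup w$. We write
$\|\mu-\nu\|_{TV}=\sup_B|\mu(B)-\nu(B)|$. For an integer $k\ge1$ and
independent $X_1,X_2,\ldots$ with law $p$, put
\begin{equation}\label{eq:H}
H_k(z)=\E\left[\frac{k}{z+\sum_{i=1}^{k-1}w(X_i)}\right]\quad(z>0),
\qquad h(x)=H_k(w(x)).
\end{equation}
The function $H_k$ is positive, finite, continuous and decreasing.

\subsection{The algorithm}

From the current state $x$, one step of MTM-IS($k$) runs as follows.
\begin{enumerate}
\item Draw $y_1,\ldots,y_k$ independently from $p$, and put $W=\sum_jw(y_j)$.
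\item Choose $y=y_j$ with probability $w(y_j)/W$.
\item Move to $y$ with probability $\min\{1,\,W/(W-w(y)+w(x))\}$. Otherwise
reject and stay at $x$.
\end{enumerate}
A step with $W=0$ counts as a rejection. The case $k=1$ is IMH. The chain lives
on $\{w>0\}$, which has full $\pi$-measure and is never left. All states $x$
below belong to this set.

Let $A$ be the transition kernel and $R(x)$ the rejection probability. Given
$y_k=y$ and $S=\sum_{i<k}w(y_i)$, the last trial is chosen and accepted with
probability
\[
\frac{w(y)}{w(y)+S}\,\min\left\{1,\frac{w(y)+S}{w(x)+S}\right\}
=\frac{w(y)}{\max\{w(x),w(y)\}+S},
\]
which is read as $0$ if $w(y)=0$. Average over $S$, multiply by $k$ by
symmetry, and use $w(y)p(\dd y)=\pi(\dd y)$. This gives the formula of
\citet{yang2023},
\begin{equation}\label{eq:kernel}
A(x,\dd y)=R(x)\,\delta_x(\dd y)+\min\{h(x),h(y)\}\,\pi(\dd y).
\end{equation}
In particular, $R(x)=1-\int\min\{h(x),h\}\,\dd\pi$ lies in $[0,1)$.

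\subsection{Decomposition of the transition kernel}

\begin{definition}
For $s\in\mathbb{R}$, let $D_s=\{x:R(x)<s\}$. The kernel $G_s$ resamples the
target within $D_s$ and leaves all other states fixed:
\[
G_s(x,\cdot)=
\begin{cases}
\pi(\cdot\mid D_s), & x\in D_s,\\
\delta_x, & x\notin D_s.
\end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:mix}
Every nonempty $D_s$ has positive $\pi$-measure, so $G_s$ is well defined.
Moreover, $G_sG_t=G_{\max\{s,t\}}$, and for every state $x$ and every $n\ge1$,
\begin{equation}\label{eq:mix}
A^n(x,\cdot)=\int_0^1G_s(x,\cdot)\,ns^{n-1}\,\dd s .
\end{equation}
\end{theorem}

\begin{proof}
We have $R=\psi\circ h$, where
\[
\psi(t)=1-\int\min\{t,h\}\,\dd\pi=1-\int_0^t\pi(h>u)\,\dd u .
\]
Let $t^*=\esssup h\in(0,\infty]$. The Lipschitz function $\psi$ decreases
strictly on $[0,t^*)$ from $1$ to a limit $s_*$, and is constant afterwards.
Since $R\ge0$, we have $s_*\ge0$. The set $D_s$ is empty for $s\le s_*$ and
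contains every state for $s\ge1$. Any other $s$ equals $\psi(t)$ for some
$0<t<t^*$, and then $D_s=\{h>t\}$, which has positive measure.

Substitute $s=\psi(t)$. The Jacobian $|\psi'(t)|=\pi(h>t)$ cancels the
normalizing constant of $\pi(\cdot\mid D_s)$. Hence, for measurable $B$,
\[
\int_{R(x)}^1\pi(B\mid D_s)\,\dd s
=\int_0^{h(x)}\pi\bigl(B\cap\{h>t\}\bigr)\,\dd t
=\int_B\min\{h(x),h(y)\}\,\pi(\dd y).
\]
The levels $0\le s\le R(x)$ contribute $R(x)\delta_x(B)$. By
\eqref{eq:kernel}, this proves \eqref{eq:mix} for $n=1$.

Let $s\le t$, so that $D_s\subseteq D_t$. Neither $G_s$ nor $G_t$ moves a state
outside $D_t$. Within $D_t$, the kernel $G_s$ keeps the state in $D_t$ and
preserves $\pi(\cdot\mid D_t)$. Thus $G_sG_t=G_tG_s=G_t$. For independent
uniform variables $U_1,\ldots,U_n$ on $[0,1]$, it follows that
\[
A^n=\E[G_{U_1}\cdots G_{U_n}]=\E[G_{\max_iU_i}],
\]
and $\max_iU_i$ has density $ns^{n-1}$.
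\end{proof}

\subsection{The spectrum}

Let $K_0$ be the operator $f\mapsto\int f(y)A(\cdot,\dd y)$ on the space
$L_0^2(\pi)$ of square-integrable functions with mean zero. The essential range
$\essran(R)$ consists of the real $\lambda$ such that
$\pi(|R-\lambda|<\epsilon)>0$ for every $\epsilon>0$. The next theorem allows
$w^*=\infty$.

\begin{theorem}\label{thm:spec}
We have $\sigma(K_0)\subseteq\essran(R)$. Equality holds if $\pi(R=\alpha)=0$
for every $\alpha\in\essran(R)$.
\end{theorem}

\begin{proof}
The kernel $G_s$ replaces a function on $D_s$ by its average there. On
$L_0^2(\pi)$ it is therefore the orthogonal projection onto the functions that
are constant on $D_s$. It equals $I$ for $s\le0$ and $0$ for $s\ge1$. So
$K_0=\int_0^1G_s\,\dd s$ is self-adjoint, and for every real $\lambda$,
\begin{equation}\label{eq:shift}
K_0-\lambda I=\int_\lambda^\infty G_s\,\dd s-\int_{-\infty}^\lambda(I-G_s)\,\dd s,
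\end{equation}
where the integrals are taken in the weak sense.

\medskip\noindent\textbf{Inclusion.}
If $\lambda\notin\essran(R)$, there is $\epsilon>0$ such that $G_s=G_\lambda$
as operators whenever $|s-\lambda|<\epsilon$. The reflection $J=2G_\lambda-I$
satisfies $JG_s=G_s$ for $s\ge\lambda$ and $J(I-G_s)=-(I-G_s)$ for
$s\le\lambda$. Since orthogonal projections are positive semidefinite,
\[
J(K_0-\lambda I)=\int_\lambda^\infty G_s\,\dd s+\int_{-\infty}^\lambda(I-G_s)\,\dd s
\;\succeq\;\epsilon G_\lambda+\epsilon(I-G_\lambda)=\epsilon I .
\]
This self-adjoint operator is thus invertible. As $J^2=I$, so is
$K_0-\lambda I$.

\medskip\noindent\textbf{Equality.}
Let $\lambda\in\essran(R)$, $\epsilon>0$ and $B=\{|R-\lambda|<\epsilon\}$. By
hypothesis $R$ is not almost surely constant on $B$, so
$f=\one_B\,(R-\E_\pi[R\mid B])$ is a nonzero element of $L^2_0(\pi)$. We have
$G_sf=f$ for $s\le\lambda-\epsilon$, because $D_s$ is then disjoint from $B$.
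We have $G_sf=0$ for $s\ge\lambda+\epsilon$, because $D_s$ then contains $B$.
By \eqref{eq:shift}, $\|(K_0-\lambda I)f\|\le2\epsilon\|f\|$. Since $\epsilon$
is arbitrary, $\lambda\in\sigma(K_0)$.
\end{proof}

\section{Convergence Rate and Comparison}\label{sec:rate}

From now on, assume $w^*<\infty$ and put $r=1-H_k(w^*)$. Since $H_k$ is
continuous and decreasing, the essential infimum of $h$ is $H_k(w^*)$. By
\eqref{eq:kernel}, $1-h\le R\le r$ almost surely, and so
\begin{equation}\label{eq:r}
\esssup R=r .
\end{equation}

\subsection{The $\chi^2$-distance}

For $s>r$ the set $D_s$ has full measure, so $G_s=0$ on $L_0^2(\pi)$. Hence
$K_0=\int_0^rG_s\,\dd s$ and $\|K_0\|\le r$. If the initial law has
$\pi$-density $1+f$ with $f\in L_0^2(\pi)$, then by reversibility the law after
$n$ steps has density $1+K_0^nf$. Its $\chi^2$-distance from $\pi$ is
$\|K_0^nf\|\le r^n\|f\|$.

\subsection{The total variation distance}

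\begin{definition}
Put $d(n)=\esssup_x\|A^n(x,\cdot)-\pi\|_{TV}$. The \emph{exact convergence
rate} is $\limsup_nd(n)^{1/n}$.
\end{definition}

\begin{theorem}\label{thm:rate}
Let $m=\max_x\pi(\{x\})$. For every $n\ge1$,
\[
(1-m)\,[1-H_k(w^*)]^n\;\le\;d(n)\;\le\;[1-H_k(w^*)]^n .
\]
Thus $d(n)=[1-H_k(w^*)]^n$ if $\pi$ has no point masses. The exact convergence
rate is $1-H_k(w^*)$ for every $\pi$ that is not concentrated at a single
point.
\end{theorem}

\begin{proof}
Let $R(x)\le r$, which holds for almost every $x$. Then $G_s(x,\cdot)=\pi$ for
$s>r$, and \eqref{eq:mix} becomes
\[
A^n(x,\cdot)-\pi=\int_0^r\bigl[G_s(x,\cdot)-\pi\bigr]\,ns^{n-1}\,\dd s .
\]
On any set, the bracket is at most $1$ in absolute value. On the set $\{x\}$,
it is nonnegative for all $s$ and equals $1-\pi(\{x\})$ for $s\le R(x)$.
Therefore
\[
(1-m)R(x)^n\le\|A^n(x,\cdot)-\pi\|_{TV}\le r^n .
\]
Take essential suprema and use \eqref{eq:r}.
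\end{proof}

\citet{yang2023} state the identity $d(n)=r^n$ without excluding point masses.
It can fail when they are present, as \citet{wang2022} noted for IMH. If $\pi$
is concentrated at one point, then $d(n)=0$ whatever the value of $r$. The next
example shows that the factor $1-m$ is also attained in a nontrivial case.

\begin{example}
Take $\cX=\{1,2\}$, $\pi=(\frac12,\frac12)$, $p=(\frac14,\frac34)$ and $k=1$.
Then $w^*=2$, $r=\frac12$ and $A(1,2)=A(2,1)=\frac14$. Hence
$d(n)=2^{-n-1}=(1-m)r^n$.
\end{example}

\begin{remark}
A reader who wants only Theorem~\ref{thm:rate} can go directly from
\eqref{eq:kernel} and \eqref{eq:r}, using Doeblin's classical splitting. On the
absorbing set $\{0<w\le w^*\}$, the kernel $N(x,\cdot)=A(x,\cdot)-(1-r)\pi$ is
nonnegative, has mass $r$, and satisfies $\pi N=r\pi$. So
$A^n(x,\cdot)-\pi=N^n(x,\cdot)-r^n\pi$. This is a difference of two measures of
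mass $r^n$, and its value on $\{x\}$ is at least $R(x)^n-mr^n$.
\end{remark}

\subsection{Comparison with thinned IMH}

Let IMH($k$) be the IMH chain observed at every $k$th step. Like MTM-IS($k$),
it uses $k$ trials per iteration. Since $H_1(z)=1/z$, Theorem~\ref{thm:rate}
gives its rate as $(1-1/w^*)^k$.

\begin{theorem}\label{thm:comp}
For every $k\ge1$,
\[
1-H_k(w^*)\ge\left(1-\frac1{w^*}\right)^k .
\]
Hence MTM-IS($k$) converges no faster than IMH($k$).
\end{theorem}

\begin{proof}
For $X\sim p$ we have $\E[w(X)]=1$. Also $w(X)\le w^*$ almost surely, because
$w^*p(w>w^*)\le\pi(w>w^*)=0$. For $0<t<1$, the convex function $u\mapsto t^u$
lies below its chord on $[0,w^*]$, so
\[
\E\bigl[t^{w(X)}\bigr]\le g(t):=1-\frac{1-t^{w^*}}{w^*}.
\]
Since $1/z=\int_0^1t^{z-1}\,\dd t$ and $g'(t)=t^{w^*-1}$, independence gives
\[
H_k(w^*)=\int_0^1k\,t^{w^*-1}\,\E\bigl[t^{w(X)}\bigr]^{k-1}\dd t
\le\int_0^1k\,g'(t)\,g(t)^{k-1}\,\dd t
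=1-\left(1-\frac1{w^*}\right)^k.\qedhere
\]
\end{proof}

\begin{remark}[Equality]
By strict convexity, equality holds for $k\ge2$ exactly when $w(X)\in\{0,w^*\}$
almost surely, that is, when $\pi$ is $p$ conditioned on a set. The same
reduction to endpoints solves Problem~5 of the 1980 USA Mathematical Olympiad:
$\sum_ju_j/(1+\sum_{i\ne j}u_i)\le1-\prod_j(1-u_j)$ on $[0,1]^3$. The
expectation of that inequality at $u_j=w(X_j)/w^*$ is the case $k=3$ of the
theorem.
\end{remark}

\begin{remark}[Non-identical proposals]
The proof also gives the inequality in Section~5.3 of \citet{yang2023}, for
which they use a second induction. Let $X_j\sim p_j$ be independent, and let
$w_j=\dd\pi/\dd p_j$ be bounded by $w_j^*<\infty$. With
$g_j(t)=1-(1-t^{w_j^*})/w_j^*$, the chord bound and the product rule yield
\[
\sum_{j=1}^k\E\left[\frac1{w_j^*+\sum_{i\ne j}w_i(X_i)}\right]
\le\int_0^1\sum_{j=1}^kg_j'(t)\prod_{i\ne j}g_i(t)\,\dd t
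=1-\prod_{j=1}^k\left(1-\frac1{w_j^*}\right).
\]
\end{remark}

\section{Concluding Remarks}\label{sec:end}

In law, $n$ steps of MTM-IS amount to one resampling move at the largest of $n$
uniform thresholds. That move draws exactly from $\pi$ unless all the
thresholds are at most $r$, which has probability $r^n$. The moves are nested
projections that change only at levels in the essential range of $R$, and this
locates the spectrum.

Theorems~\ref{thm:mix} and~\ref{thm:spec} use only the form \eqref{eq:kernel},
so they hold for every Markov kernel of that form with $h$ positive and finite.
Samplers with correlated or balancing trials need not have this form, and the
argument does not address them.

\end{document}
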